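# The Instance-Wise Sample Complexity of Replicable 1-Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1-identification, an agent must name one of $K$ arms whose mean exceeds a known threshold, or report that there is none, with error probability at most $\delta$. When many arms qualify, nothing forces a repetition of the experiment to name the same arm. We ask what it costs, on a given instance, to make two independent runs with a shared seed agree with probability $1-\rho$.

We answer with an explicit non-asymptotic formula. It is tight within $O(\log K)$ for every positive Gaussian instance and all $\delta\le\rho\le10^{-5}$, and within a universal constant once $\rho\le K^{-3}$. In the latter range, the coefficient of $\log(1/\rho)$ is the complexity of identifying the top $j$ arms, divided by $j$, for an optimally chosen $j$. The lower bound is a Cheeger-type inequality for the output distribution.

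No single algorithm attains the formula on all instances. We give one that needs no knowledge of the instance and, up to logarithmic factors, pays for replicability only through an additive term. We prove that this term is necessary.

## 1 Introduction

### 1.1 Model & Problem Formulation

An instance has $K\ge2$ arms with unknown means in $[0,1]$ and a known threshold $\mu_0\in(0,1)$. The rewards of each arm are i.i.d. with 1-sub-Gaussian noise. An instance is *positive* if its largest mean exceeds $\mu_0$, and then any arm with mean at least $\mu_0$ is a correct answer. It is *negative* if its largest mean is below $\mu_0$, and then the correct answer is $\mathsf{None}$. As in Li and Cheung (2026), we consider no other instances.

Li and Cheung show that having many qualified arms makes the problem much cheaper, because the agent can accept whichever one it confirms first. Suppose, however, that a second laboratory repeats a drug screen under the same published protocol. If it names another compound, both laboratories may be right, but the finding has not been reproduced. We ask how much of the saving survives when the answer must be reproducible.

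**Online model and algorithms.** An algorithm pulls arms adaptively, stops after $\tau$ pulls, and outputs $\hat a\in[K]\cup\{\mathsf{None}\}$. We set $\hat a=\bot$ if it never stops. It may use a random *seed* $\xi$ as well as private randomness.

**Definition 1 ($\delta$-PAC).** An algorithm is *$\delta$-PAC* if, on every instance, it stops with a correct answer with probability at least $1-\delta$. It is *Strong $\delta$-PAC* if also, for each $\Delta>0$, $\mathbb E\tau$ is bounded over the instances whose largest mean is at distance at least $\Delta$ from $\mu_0$.

**Definition 2 ($\rho$-replicable; Impagliazzo et al., 2022).** An algorithm is *$\rho$-replicable* if, on every instance, two runs with the same seed have different outputs with probability at most $\rho$. The two runs have independent rewards and independent private randomness.

**Objective.** Fix a reward vector $\mu$, with the arms numbered so that
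$$\mu_1\ge\dots\ge\mu_m>\mu_0\ge\mu_{m+1}\ge\dots\ge\mu_K,\qquad m\ge1.$$
The algorithm sees arm $a$ under the label $\sigma(a)$, for an unknown permutation $\sigma$. Let $T_{\rm alg}(\mu)$ be $\mathbb E\tau$ when $\sigma$ is uniformly random and the rewards are unit-variance Gaussian. We determine
$$T^*(\mu)=\inf\{T_{\rm alg}(\mu):\ \text{alg is }\delta\text{-PAC and }\rho\text{-replicable}\}.$$
An algorithm in this infimum may be tuned to $\mu$, but it must keep both guarantees on every instance.

Throughout, $0<\delta\le\rho\le\rho_0:=10^{-5}$. Logarithms are natural, and the constants in $O,\Omega,\Theta$ are universal.

### 1.2 Literature Review

Write $\Delta_{a,b}=|\mu_a-\mu_b|$, where the index $0$ denotes the threshold. For $j\in[m]$, let $j^+=j+\lceil\rho j\rceil$ and
$$
\begin{aligned}
H(j)&=\frac1j\sum_{a=1}^K\frac1{\max\{\Delta_{a,j}^2,\Delta_{a,0}^2\}}, &
V(j)&=\frac1j\sum_{a=1}^j\frac1{\Delta_{a,0}^2},\\
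H_\rho(j)&=\frac1j\sum_{a=1}^K\frac1{\max\{\Delta_{a,j}^2,\Delta_{a,j^+}^2\}},\qquad &
R(j)&=H(j)+\frac1{\rho\,\Delta_{j,0}^2}.
\end{aligned}
$$
We use the conventions $1/0=\infty$ and $\mu_a=-\infty$ for $a>K$. Thus $H_\rho(j)=0$ if $j^+>K$. For a negative instance, let $H^{\rm neg}=\sum_a\Delta_{a,0}^{-2}$.

The measure $H(j)$ is that of Li and Cheung (2026). The new measure $H_\rho(j)$ replaces the threshold in it by the mean of an arm ranked slightly below $j$.

Without replicability, Degenne and Koolen (2019) show that the optimal cost is asymptotic to $2\log(1/\delta)/\Delta_{1,0}^2$ as $\delta\to0$. Building on Katz-Samuels and Jamieson (2020) and Li and Cheung (2025), Li and Cheung (2026) determine the non-asymptotic cost up to logarithmic factors. Their lower bound assumes $\delta<\min\{10^{-8},1/(64m^2)\}$.

With replicability, the closest results are worst-case bounds. The expected cost of testing a single coin is known up to constants (Hopkins et al., 2024; Aamand et al., 2025). Hopkins et al. (2025) replicably find an $\varepsilon$-best arm with $\tilde O(\rho^{-2}\varepsilon^{-2})$ pulls of every arm, and Banihashem et al. (2026) also give a per-arm bound for that task. These bounds do not improve when many arms qualify.

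**Table 1.** Bounds for positive instances. Here $L=\log(1/\delta)$, and tildes hide logarithmic factors.

| Source | Replicable | Bound | Type |
|---|---|---|---|
| Li and Cheung (2026) | not required | $\tilde\Theta(\min_j\{L/\Delta_{j,0}^2+H(j)\})$ | instance-wise |
| Aamand et al. (2025) | yes | $\Theta((L+1/\rho)/\varepsilon^2)$ | one coin, known margin $\varepsilon$ |
| Hopkins et al. (2025) | yes | $\tilde O(K/(\rho^2\Delta_{1,0}^2))$ | fixed sample size, known $\Delta_{1,0}$ |
| Theorems 1, 2 | yes | $\tilde\Theta(\min_j\{L\,V(j)+\log(1/\rho)H_\rho(j)\})$ | instance-wise |
| Theorems 3, 4 | yes | $\tilde\Theta(\min_j\{L/\Delta_{j,0}^2+R(j)\})$ | one algorithm, locally minimax |

### 1.3 Main Contribution

Define
$$\Phi(x,y)=\min_{1\le j\le m}\{xV(j)+yH_\rho(j)\},\qquad \ell(x)=\max\Big\{1,\log\frac1{m^2x}\Big\}.$$

**Theorem 1.** For every $\mu$, every $\delta$-PAC and $\rho$-replicable algorithm satisfies
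$$T_{\rm alg}(\mu)=\Omega\big(\Phi(\ell(\delta),\ell(\rho))\big).$$

**Theorem 2.** For every $\mu$ there is a Strong $\delta$-PAC and $\rho$-replicable algorithm such that, on every instance whose means are a permutation of $\mu$,
$$\mathbb E\tau=O\Big(\Phi\big(\log\tfrac K\delta,\log\tfrac K\rho\big)\Big).$$

Since $\log(K/x)\le(1+3\log K)\,\ell(x)$, the two theorems always determine $T^*(\mu)$ within a factor $O(\log K)$. For $x\le K^{-3}$ we have $\log(K/x)\le4\ell(x)$. Hence, for $\rho\le K^{-3}$,
$$
T^*(\mu)=\Theta\left(\min_{j\le m}\frac1j\left[\sum_{a\le j}\frac{\log(1/\delta)}{\Delta_{a,0}^2}+\sum_{a\le j}\frac{\log(1/\rho)}{\Delta_{a,j+1}^2}+\sum_{a>j}\frac{\log(1/\rho)}{\Delta_{a,j}^2}\right]\right).\tag{1}
$$
The last two sums are the classical complexity of identifying the top $j$ arms at confidence $\rho$ (Kalyanakrishnan et al., 2012). In effect, a replicable agent must cut the ranked list somewhere, and it pays a $1/j$ share of the cost of separating the two sides.

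The gaps *between qualified arms* therefore matter, although they play no role without replicability. For example, let $\mu_0=1/2$ and let $K\ge8$ be a multiple of 4.

- If half of the means equal 1 and the rest equal 0, then $\Phi(x,y)=O(x+y)$.
- If $\mu_a=1-a/K$, then $H_\rho(j)=\Theta(K^2/(j\lceil\rho j\rceil))$, so $\Phi(x,y)=\Theta(x+y\min\{K,1/\rho\})$.

The measure of Li and Cheung is $\Theta(\log(1/\delta))$ on both instances. Yet for $\delta=\rho\le K^{-3}$, their replicable complexities differ by a factor $\Theta(K)$.

The algorithm in Theorem 2 is tuned to $\mu$. The next two theorems concern algorithms that are not. Let
$$\Psi(\mu)=\min_{j\le m}\Big\{\frac{\log(1/\delta)}{\Delta_{j,0}^2}+R(j)\Big\}.$$

**Theorem 3.** There is a Strong $\delta$-PAC and $\rho$-replicable algorithm, whose only inputs are $K,\mu_0,\delta,\rho$, with
$$
\mathbb E\tau=\begin{cases}O\Big(\min\limits_{j\le m}\Big\{\dfrac{\log(1/\delta)}{\Delta_{j,0}^2}+R(j)\log^4R(j)\Big\}\Big)&\text{on positive instances},\\[8pt] O\big(H^{\rm neg}\log(H^{\rm neg}/\delta)\big)&\text{on negative instances}.\end{cases}
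$$

**Theorem 4.** Suppose $m\ge2$ and $\Delta_{2,0}\ge\Delta_{1,0}/2$. For every $\delta$-PAC and $\rho$-replicable algorithm there is a reward vector $\mu'$ with
$$T_{\rm alg}(\mu')=\Omega(\Psi(\mu))\qquad\text{and}\qquad\Psi(\mu')=O(\Psi(\mu)).$$
The vector $\mu'$ arises from $\mu$ by multiplying the gaps $\Delta_{a,0}$ of some qualified arms, no two of consecutive rank, by a common factor in $(0,1]$.

In Theorem 3, the factor $1/\rho$ multiplies the cost of testing one arm, and it does not multiply the search cost $H(j)$. Theorem 4 shows that the bound is tight up to logarithmic factors in a local sense.

Theorem 4 also rules out an instance-optimal algorithm. Take $K=2$, $\mu_1=\mu_2=\mu_0+\Delta$ and $\delta=\rho$. By (1), every possible $\mu'$ has $T^*(\mu')=O(\Delta^{-2}\log(1/\rho))$. Yet each algorithm spends $\Omega(\Delta^{-2}/\rho)$ on one of them.

### 1.4 Literature Review on Other Related Works

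Work on replicable regret minimization asks for the entire sequence of pulls to repeat (Esfandiari et al., 2023; Komiyama et al., 2024; Deb and Banerjee, 2026). We constrain only the answer. Our permutation-averaged benchmark is the one used in the recent resolutions of the gap-entropy conjecture (Aronow et al., 2026; Yao et al., 2026). There the answer is unique, so correctness already implies replicability.

Several of our tools have earlier sources.

- Swapping two arms under a random permutation is the method of Simchowitz et al. (2017) and Katz-Samuels and Jamieson (2020). Li and Cheung (2026) express it through output probabilities.
- The passage to level sets comes from Cheeger (1970).
- Shared random thresholds go back to Impagliazzo et al. (2022).
- The chain of instances in the proof of Theorem 4 follows the lower bounds for coin testing (Hopkins et al., 2024; Aamand et al., 2025).
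- Chen and Li (2015) use parallel copies to obtain bounds in expectation. Our version must also preserve the answer.
- The threshold law in Algorithm 3 combines ideas from the exponential mechanism, as used by Ghazi et al. (2021) and Hopkins et al. (2025), and from priority sampling (Duffield et al., 2007).

## 2 Lower Bound of Sample Complexity, for Positive Instances

Fix a $\delta$-PAC and $\rho$-replicable algorithm, and assume $T:=T_{\rm alg}(\mu)<\infty$. Let $\omega=(\xi,\sigma)$ consist of the seed and the uniform permutation. Given $\omega$, let $q_a(\omega)$ be the probability of returning arm $a$, and let $N_a(\omega)$ be the expected number of pulls of arm $a$. Then $T=\sum_a\mathbb EN_a$. Put
$$p_a=\Pr(q_a\ge0.9),\quad \bar p_a=\Pr(q_a>\tfrac12),\quad \lambda_x=\max\Big\{1,\log\frac{\rho_0}{m^2x}\Big\},\quad\zeta=\rho+\frac{\rho_0}m.$$
Note that $\lambda_x=\Theta(\ell(x))$ and $\lambda_\delta\ge\lambda_\rho\ge1$. The four lemmas below are proved in Appendix A.

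The first says that almost every returned arm must be verified.

**Lemma 5.** We have $\sum_{a\le K}\bar p_a\le1$ and $\sum_{a\le m}p_a\ge1-12\rho$. There is a set $U\subseteq[m]$ with $\sum_{a\in U}\bar p_a\le15\zeta$ such that
$$\mathbb EN_a\ge\frac{\lambda_\delta\,\bar p_a}{\Delta_{a,0}^2}\qquad\text{for all }a\in[m]\setminus U.$$

The second says that preferring one arm to another requires telling them apart, even when both are correct answers.

**Lemma 6.** Let $b\le m$ and $a\ne b$. The inequality
$$\Pr\Big(N_c\,\Delta_{a,b}^2\ge\frac{\lambda_\rho}{1000}\Big)\ge\frac12\Big(p_b-\bar p_a-\frac{4\rho_0}{m^2}\Big)$$
holds for $c=a$. If $a\le m$, it also holds for $c=b$.

Lemma 6 controls a discrete gradient of the output distribution, so we pass to level sets. Set $\underline p_a=(p_a-4\rho_0/m^2)_+$ for $a\in[m]\setminus U$, and $\underline p_a=0$ otherwise. For $s\in(0,1)$, let
$$S_s=\{a:\underline p_a>s\},\qquad O_s=\{a:\bar p_a\le s\},\qquad D_s=[K]\setminus(S_s\cup O_s).$$

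**Definition 3 (Cut).** A *cut* is a partition $(S,O,D)$ of $[K]$ with $\emptyset\ne S\subseteq[m]$ and $|D|\le300\zeta|S|$.

With an empty maximum read as 0, define the verification cost and the separation cost
$$X(S)=\sum_{b\in S}\Delta_{b,0}^{-2},\qquad Y(S,O)=\sum_{a\in O}\max_{b\in S}\Delta_{a,b}^{-2}+\sum_{b\in S}\max_{a\in O\cap[m]}\Delta_{a,b}^{-2}.$$

**Lemma 7.** Call a level $s$ *good* if $(S_s,O_s,D_s)$ is a cut and
$$\lambda_\delta X(S_s)+\lambda_\rho Y(S_s,O_s)\le40010\,T\,|S_s|.$$
Then $\int_{\rm good}|S_s|\,ds\ge3/4$.

The set $S$ in a cut need not consist of the best arms, and the arms in $D$ are not charged. The last lemma shows that these freedoms save at most a constant factor.

**Lemma 8.** For every cut with $Y<\infty$, there is $j\le m$ such that
$$V(j)=O(X/|S|)\qquad\text{and}\qquad H_\rho(j)=O((X+Y)/|S|).$$
Moreover, the $\lceil|S|/2\rceil$-th smallest element $u$ of $S$ satisfies $H(u)=O((X+Y)/|S|)$.

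*Proof of Theorem 1.* By Lemma 7, a good level exists. Apply Lemma 8 to its cut. Since $\lambda_\rho\le\lambda_\delta$,
$$\lambda_\delta V(j)+\lambda_\rho H_\rho(j)=O\Big(\frac{\lambda_\delta X+\lambda_\rho Y}{|S|}\Big)=O(T).\qquad\square$$

## 3 Algorithm Design for the Upper Bound of the Sample Complexity

Set $\kappa=10^{-6}$ and $\delta'=\delta^2/25$.

**Comparisons.** The routine $\mathrm{Compare}(a,z,\alpha)$ decides whether arm $a$ lies above or below $z$. It may receive a set $\Gamma\subset(0,1]$ of at most $K$ *hints*. Its checkpoints are the pairs $(\gamma,\pi)=(2^{-k},2^{-k-1})$ for $k\ge1$, and the pairs $(\gamma,\pi)=(\gamma,1/(2K))$ for $\gamma\in\Gamma$.

The routine draws fresh samples of arm $a$. It reaches checkpoint $(\gamma,\pi)$ after $\lceil8\gamma^{-2}\log(2/(\alpha\pi))\rceil$ samples. If the sample mean is then more than $\gamma/2$ from $z$, it stops and reports the side. A call is *accurate* if, in its infinite stream of samples, the sample mean has error less than $\gamma/2$ at every checkpoint.

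**Lemma 9.** A call is accurate with probability at least $1-\alpha$, and an accurate call never reports falsely. If $|\mu_a-z|\ge\gamma$ with $\gamma\in(0,1]$, an accurate call uses $O(\gamma^{-2}\log\frac2{\alpha\gamma})$ pulls. If also $\gamma\in\Gamma$, it uses $O(\gamma^{-2}\log\frac{2K}\alpha)$ pulls.

**From a search to an algorithm.** A *search routine* makes calls to Compare, chosen from the seed and the earlier reports, and may end by proposing an arm. Its *ideal run* is the run in which every call is answered truthfully. The ideal run depends only on the seed and the means, so both laboratories try to follow it.

A *copy* alternates pulls between two threads and finishes when either thread returns an answer.

- The positive thread runs the search routine. If arm $a$ is proposed and $\mathrm{Compare}(a,\mu_0,\delta'/2)$ reports "above", it returns $a$. We call this last call the *verification*.
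- The negative thread runs $\mathrm{Compare}(a,\mu_0,\delta'/(2K))$ for each arm in turn. If all calls report "below", it returns $\mathsf{None}$.

A thread that ends without an answer makes dummy pulls forever.

A single copy can have infinite expected cost, because a random threshold may fall very near a mean. A fixed time limit would not be safe on harder instances. Algorithm 1 abandons the main copy only when independent copies show that it is unusually slow.

> **Algorithm 1: Guarded Execution**
>
> Create a *main copy* with seed $\xi$. For $b=1,2,\dots$, *block* $b$ consists of $n=\lceil8/\rho\rceil$ further copies, with independent seeds and samples, run one after another.
>
> In round $t=1,2,\dots$:
> 1. Give the main copy one pull. If it finishes, return its answer.
> 2. Advance each block $b$ until it has used $\lfloor t/b^2\rfloor$ pulls or has finished.
> 3. If, for some $N$, at least half of blocks $1,\dots,N$ have finished, take the least such $N$. Choose one of these finished blocks uniformly, and return the answer of its first copy.

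**Lemma 10.** For any search routine, Algorithm 1 has the following properties.

(a) It returns a wrong answer with probability at most $\delta$.

(b) On a negative instance, $\mathbb E\tau=O(H^{\rm neg}\log(H^{\rm neg}/\delta))$, and two runs agree with probability at least $1-\rho$.

(c) On a positive instance, let $\tau^+$ be the number of pulls that the positive thread needs when run alone. Suppose that on an event $G$ with $\Pr(G^c)\le\rho/200$, this thread returns the arm proposed by the ideal run, and that $\mathbb E[\tau^+\mathbf 1_G]\le M$. Then $\mathbb E\tau=O(M)$, and two runs agree with probability at least $1-\rho$.

**The search for Theorem 2** places one threshold at the cheapest cut of $\mu$.

> **Algorithm 2: Cut Search** (input: $\mu$, and $j\le m$ with $H_\rho(j)<\infty$)
> 1. Set $i=j-\lfloor\rho j\rfloor$, $y=\mu_i$, $x=\max\{\mu_0,\mu_{j^+}\}$ and $g_a=\max\{|\mu_a-x|,|\mu_a-y|\}$.
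> 2. From the seed, draw a uniform order of the arms, and an independent point $r$ uniform on the middle third of $[x,y]$.
> 3. In that order, run $\mathrm{Compare}(\cdot,r,\kappa\rho/K)$ with hints $\{\kappa g_a:a\in[K]\}$. Propose the first arm reported above $r$. If there is none, run Algorithm 3.
>
> The verification receives the hints $\{\Delta_{a,0}:a\le m\}$.

**The search for Theorem 3** must abandon unsuitable scales without consulting the number of pulls spent, since that number differs between runs. It makes this decision by a threshold comparison as well.

Call a scale $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ *active* at stage $s$ if
$$\varepsilon^{-2}\le\rho2^s\qquad\text{and}\qquad\varepsilon^{-2}\log(1/\delta)\le s^42^s.$$
For an active scale, define the continuous distribution function
$$
F_{s,\varepsilon}(z)=\begin{cases}2^{-s}(\varepsilon-z)^{-2},&z\le\varepsilon/2,\\ (4\cdot2^{-s}\varepsilon^{-2})^{2(\varepsilon-z)/\varepsilon},&\varepsilon/2\le z\le\varepsilon,\\ 1,&z\ge\varepsilon.\end{cases}
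$$

> **Algorithm 3: Random Threshold Search**
>
> For $s=1,2,\dots$, and for each scale $\varepsilon$ active at stage $s$, run the following *trial* on its own part of the seed.
> 1. Draw a uniform arm $a$ and an independent $Z\sim F_{s,\varepsilon}$. Run $\mathrm{Compare}(a,\mu_0+Z,\kappa\rho4^{-s})$.
> 2. Repeat step 1 until a call reports "above".
> 3. If the last $Z$ is at least $\varepsilon/2$, propose the last arm and stop. Otherwise the trial *fails*.

The polynomial tail of $F_{s,\varepsilon}$ lets an unqualified arm end the trial with probability proportional to the cost of examining it. A trial therefore ends after about $2^s$ units of work. The exponential part keeps the chance of a near tie proportional to the chance of ending the trial. As a result, near ties are paid for once per trial, however many arms the trial examines.

## 4 Conclusion

On a given instance, the cost of replicable 1-identification is the cost of the cheapest cut of the ranked arms, divided by the number of arms above the cut. An algorithm that is not tuned to the instance can instead add $1/(\rho\Delta_{j,0}^2)$ to the non-replicable complexity, up to logarithmic factors, and in general it must.

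Three points remain open: the $O(\log K)$ gap between Theorems 1 and 2 when $\rho>K^{-3}$, the logarithmic factor in Theorem 3, and the range $\delta>\rho$.

## Appendix A. Proof of Lower Bound

### A.1 Preparation

Fix a seed and an instance, and let $P$ be the law of the output. Two runs disagree with probability $1-\sum_oP(o)^2$. For every set $E$ of outputs,
$$1-\sum_oP(o)^2\ \ge\ 1-\max_oP(o)\ \ge\ \min\{P(E),1-P(E)\}.\tag{2}$$
By replicability, the average of the left side over the seed is at most $\rho$.

For $A\subseteq[m]$, put $Q(A)=\sum_{a\in A}\mathbb Eq_a$. Lower to $\mu_0-\epsilon$ the arms of $A$ and all arms with mean exactly $\mu_0$. The result is a positive or negative instance on which every arm of $A$ is a wrong answer. Apply Lemma 11, averaged over $\omega$, and let $\epsilon\to0$. This gives
$$\frac12\sum_{a\in A}\Delta_{a,0}^2\,\mathbb EN_a\ \ge\ Q(A)\log\frac{Q(A)}{e\delta}.\tag{3}$$

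For $A=\emptyset$, the algorithm returns an arm of $[m]$ on the modified instance with probability at least $1-\delta$. The divergence from the original instance is at most $T\epsilon^2/2$, which tends to 0. Hence
$$Q([m])\ge1-\delta.\tag{4}$$

### A.2 Proof of Lemma 5

The events $\{q_a>1/2\}$ are disjoint, so $\sum_a\bar p_a\le1$.

By (2) and Markov's inequality, with probability at least $1-10\rho$ over $\omega$, some output has conditional probability at least $0.9$. By (4), the probability that such an output exists and is not an arm of $[m]$ is at most $\delta/0.9\le2\rho$. Hence $\sum_{a\le m}p_a\ge1-12\rho$.

Let $U=\{a\le m:\Delta_{a,0}^2\,\mathbb EN_a<2\lambda_\delta\,\mathbb Eq_a\}$. If $U$ is nonempty, (3) gives $\log(Q(U)/(e\delta))<\lambda_\delta$. So in all cases
$$Q(U)\le e^{\lambda_\delta+1}\delta=e\max\{e\delta,\rho_0/m^2\}\le e^2\zeta.$$
Both claims about $U$ now follow from $\bar p_a\le2\,\mathbb Eq_a$. $\square$

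### A.3 Proof of Lemma 6

Write $\Delta=\Delta_{a,b}$. Let $\omega'$ be $\omega$ with the labels of $a$ and $b$ exchanged. The map $\omega\mapsto\omega'$ preserves the distribution. Let $P_\omega$ and $P_{\omega'}$ be the laws of the corresponding runs, and let $E$ be the event that the output is the label $\sigma(b)$. Then $P_\omega(E)=q_b(\omega)$ and $P_{\omega'}(E)=q_a(\omega')$. Therefore
$$\Omega_0=\{\omega:P_\omega(E)\ge0.9,\ P_{\omega'}(E)\le\tfrac12\}$$
has probability at least $p_b-\bar p_a$. If $\Delta=0$, then $\Omega_0$ is empty and the lemma is trivial. Assume $\Delta>0$.

Call $\omega\in\Omega_0$ *$t$-cheap* if $N_c(\omega)\Delta^2<t$ and $N_c(\omega')\Delta^2<t$.

*Step 1: no $\omega$ is $10^{-3}$-cheap.* Suppose that $\omega$ is, and let $n=1/(100\Delta^2)$. Interrupt the run just before either of the labels $\sigma(a),\sigma(b)$ receives its $(\lfloor n\rfloor+1)$-th pull. The divergence between the interrupted runs under $P_\omega$ and $P_{\omega'}$ is at most $2n\cdot\Delta^2/2=0.01$. By Pinsker's inequality, their total variation distance is at most $0.08$.

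Arm $c$ carries one of the two labels under $\omega$ and the other under $\omega'$. Let $I_1$ and $I_2$ be the events that the interruption occurs at the first and the second of these labels. Markov's inequality gives $P_\omega(I_1)\le N_c(\omega)/n\le0.1$, and likewise $P_{\omega'}(I_2)\le0.1$. So $I=I_1\cup I_2$ has $P_\omega(I)\le0.28$. The event $E\setminus I$ is determined by the interrupted run, and hence
$$P_{\omega'}(E)\ge P_\omega(E\setminus I)-0.08\ge0.9-0.28-0.08>\tfrac12.$$
This contradicts $\omega\in\Omega_0$.

*Step 2: $\Pr(\omega\text{ is }t\text{-cheap})\le4e^t\rho$.* Let $c'$ be the other member of $\{a,b\}$. By hypothesis, $c'\le m$. Consider the hybrid instance in which both labels have mean $\mu_{c'}$. It is positive, and it differs from each of the two instances above only in the mean of arm $c$. Let $P_h$ be the law of the run on it with seed $\xi$.

If $\omega$ is $t$-cheap, Lemma 11 gives
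$$\frac t2\ge\frac12\log\frac1{P_h(E)}-\log2,\qquad \frac t2\ge\frac12\log\frac1{P_h(E^c)}-\log2.$$
The first inequality compares $P_\omega$ with $P_h$, and the second compares $P_{\omega'}$ with $P_h$. So both $P_h(E)$ and $P_h(E^c)$ are at least $e^{-t}/4$. By (2), two runs on the hybrid with seed $\xi$ disagree with probability at least $e^{-t}/4$. For fixed $\sigma$, the hybrid does not depend on $\xi$. Replicability on the hybrid and Markov's inequality prove the claim.

Use Step 1 if $\lambda_\rho=1$, and Step 2 with $t=\lambda_\rho$ otherwise. In both cases, $\omega$ is $(\lambda_\rho/1000)$-cheap with probability at most $4\rho_0/m^2$. For every other $\omega\in\Omega_0$, the inequality $N_c\Delta^2\ge\lambda_\rho/1000$ holds at $\omega$ or at $\omega'$. These two events have equal probability, which proves the lemma. $\square$

### A.4 Proof of Lemma 7

Lemma 5 gives $\sum_a\underline p_a\ge1-12\rho-15\zeta-4\rho_0/m\ge1-30\zeta$. Together with the other parts of that lemma,
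$$\int_0^1|S_s|\,ds\ge1-30\zeta,\qquad\int_0^1|D_s|\,ds=\sum_a(\bar p_a-\underline p_a)\le30\zeta,\qquad\int_0^1X(S_s)\,ds\le\frac T{\lambda_\delta}.$$

To bound $Y$, fix an arm $a$ and $t>0$. Consider the levels $s$ at which $a\in O_s$ and some $b\in S_s$ has $\Delta_{a,b}^{-2}>t$. By Lemma 6 with $c=a$, these levels form an interval of length
$$\max_{b:\ \Delta_{a,b}^{-2}>t}(\underline p_b-\bar p_a)_+\ \le\ 2\Pr\Big(N_a\ge\frac{\lambda_\rho t}{1000}\Big).$$
Integrating over $t$,
$$\int_0^1\mathbf 1\{a\in O_s\}\max_{b\in S_s}\Delta_{a,b}^{-2}\,ds\le\frac{2000\,\mathbb EN_a}{\lambda_\rho}.$$

Now fix $b$. The levels at which $b\in S_s$ and some $a\in O_s\cap[m]$ has $\Delta_{a,b}^{-2}>t$ also form an interval. By Lemma 6 with $c=b$, its length is at most $2\Pr(N_b\ge\lambda_\rho t/1000)$. Integrating over $t$ and summing both estimates over the arms gives $\int_0^1Y(S_s,O_s)\,ds\le4000T/\lambda_\rho$. Hence
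$$\int_0^1\big(\lambda_\delta X(S_s)+\lambda_\rho Y(S_s,O_s)\big)\,ds\le4001\,T.$$

The levels with $|D_s|>300\zeta|S_s|$ contribute at most $1/10$ to $\int|S_s|\,ds$. So do the levels that violate the cost bound. The good levels therefore contribute at least $1-30\zeta-1/5\ge3/4$. $\square$

### A.5 Proof of Lemma 8

Let $n=|S|$ and $d=|D|$. Since $n\le m$, the definition of a cut gives $d\le n/20$ and $d\le301\lceil\rho n\rceil$. We have $u\ge n/2$, and at least $n/2$ members of $S$ have index at least $u$. Hence
$$\Delta_{u,0}^{-2}\le2X/n.\tag{5}$$

*The bound on $H(u)$.* In the sum $uH(u)$, each arm of $S\cup D$ contributes at most $4\Delta_{u,0}^{-2}$, and each $a\in O$ contributes at most $\Delta_{a,u}^{-2}$. By (5), $uH(u)\le9X+Y$.

*Step 1: a cheap window.* Let $v$ be the least index in $O$ greater than $u$, or $K+1$ if there is none. All indices in $[u,v)$ lie in $S\cup D$. So the largest index $v'\in S$ below $v$ satisfies $v'\ge v-d-1$. Put
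$$i=v-3d-1,\qquad y=\mu_i,\qquad x=\max\{\mu_v,\mu_0\},\qquad w=y-x.$$
Then $i\ge u-3d\ge n/4$ and $i\le v'$. We also have $x<\mu_{v'}\le y$, where the strict inequality uses $v'\le m$ and $Y<\infty$.

Let $h_a=\max\{|\mu_a-x|,|\mu_a-y|\}^{-2}$. For $a\in O$, we have $h_a\le\Delta_{a,v'}^{-2}$. For $a\in S$, we have $h_a\le|\mu_a-x|^{-2}$, and $x$ is either $\mu_0$ or the mean of an arm in $O\cap[m]$. Thus $\sum_{a\notin D}h_a\le X+Y$.

The interval $[i,v']$ contains at least $2d+1$ indices. More than $d$ of them lie outside $D$, and each of those has $h_a\ge w^{-2}$. On the other hand, every arm has $h_a\le4w^{-2}$. Therefore
$$\sum_{a=1}^Kh_a\le5(X+Y).\tag{6}$$

*Step 2: the choice of $j$.* Define $j_0=i$ and $j_{k+1}=j_k^+$. Let $k^*$ be the first $k$ with $\mu_{j_k}<y-w/2$. This inequality holds as soon as $j_k\ge v$. Each step increases the index by at least $\lceil\rho i\rceil\ge\lceil\rho n\rceil/4$, so $k^*=O(1)$.

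By the pigeonhole principle, some $j=j_k$ with $k<k^*$ satisfies
$$\mu_j-\mu_{j^+}\ge\frac w{2k^*},\qquad\mu_j\ge y-\frac w2.$$
In particular, $i\le j<v$ and $\mu_j-\mu_0\ge\Delta_{i,0}/2>0$, so $j\le m$.

For any arm $a$, let $g=\max\{\Delta_{a,j},\Delta_{a,j^+}\}$. Then $g\ge w/(4k^*)$, and so $h_a^{-1/2}\le\Delta_{a,j}+w\le(1+4k^*)g$. With (6) and $j\ge n/4$, this gives $H_\rho(j)=O((X+Y)/n)$.

*Step 3: the bound on $V(j)$.* At least $d$ members of $S$ have index at least $i$. If $i\le u$, there are at least $n/2$ of them. If $i>u$, the interval $[i,v)$ contains at least $2d+1$ of them. Hence $d\,\Delta_{i,0}^{-2}\le X$.

In the sum $jV(j)$, each index $a\le u$ contributes at most $2X/n$, by (5). The remaining indices lie in $S\cup D$. Those in $S$ contribute at most $X$ in total, and those in $D$ contribute at most $4d\,\Delta_{i,0}^{-2}\le4X$. So
$$V(j)\le\frac{2X}n+\frac{5X}j\le\frac{22X}n.\qquad\square$$

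### A.6 Proof of Theorem 4

If $T=\infty$, take $\mu'=\mu$. Otherwise, by Lemmas 7 and 8, there is a universal constant $C$ such that at every good level, the index $u$ of Lemma 8 satisfies $H(u)\le CT$. Let $j$ be the least index with $H(j)\le CT$.

At every good level, at least half of $S_s$ has index at least $j$. Lemma 7 therefore gives $\sum_{a=j}^mp_a\ge3/8$. Let $A$ consist of the even or the odd indices in $[j,m]$, chosen so that $\sum_{a\in A}p_a\ge3/16$. Then $Q(A)\ge1/6$, and every $a\in A$ has $\Delta_{a,0}\le\Delta_{j,0}$. By (3) and the choice of $j$,
$$T=\Omega\Big(\frac{\log(1/\delta)}{\Delta_{j,0}^2}+H(j)\Big).\tag{7}$$

Let $\mu^t$ give each $a\in A$ the mean $\mu_0+t\Delta_{a,0}$, and leave the other means unchanged. Put $J=\lfloor1/(200\rho)\rfloor$. Let $t_k=k/J$ for $1\le k\le J$, and let $t_0=-\min\{1/J,\mu_0\}$. All the instances $\mu^{t_k}$ are positive, because arm 1 or arm 2 is unchanged.

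Let $f_k(\omega)$ be the probability of returning an arm of $A$ under $\mu^{t_k}$. The choice of $A$, correctness and (2) give, respectively,
$$\Pr(f_J\ge0.9)\ge\tfrac3{16},\qquad\Pr(f_0>0.1)\le10\delta,\qquad\Pr(0.1<f_k<0.9)\le10\rho.$$
So with probability at least $3/16-10\delta-10\rho J\ge1/8$, some $k\ge1$ has $f_{k-1}\le0.1$ and $f_k\ge0.9$.

Consecutive instances differ by at most $2\Delta_{j,0}/J$ in each mean, and $\mathrm{kl}(0.9,0.1)>1$. By Lemma 11, for such $\omega$ and $k$, the expected number of pulls under $\mu^{t_k}$ is at least $J^2/(2\Delta_{j,0}^2)$. Hence
$$\max_{1\le k\le J}T_{\rm alg}(\mu^{t_k})\ge\frac1J\cdot\frac18\cdot\frac{J^2}{2\Delta_{j,0}^2}=\Omega\Big(\frac1{\rho\Delta_{j,0}^2}\Big).$$
Let $\mu'$ attain this maximum. Since $\mu^{t_J}=\mu$, (7) yields $T_{\rm alg}(\mu')=\Omega(\Psi(\mu))$.

It remains to compare $\Psi(\mu')$ with $\Psi(\mu)$. Let $i$ attain the minimum in $\Psi(\mu)$, and put $i'=\max\{1,\lfloor i/2\rfloor\}\ge i/3$. At least $i'$ unchanged arms exceed $\mu_0$ by $\Delta_{i,0}/2$ or more. For $i=1$, this uses the hypothesis on $\Delta_{2,0}$. So the $i'$-th largest mean of $\mu'$ is at least $\mu_0+\Delta_{i,0}/2$.

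For every reward vector, $\max\{\Delta_{a,i},\Delta_{a,0}\}$ is within a factor 2 of $\max\{\Delta_{i,0},\Delta_{a,0}\}$. For $a>i$, the latter quantity is unchanged when the gap of a qualified arm $a$ shrinks. For $a\le i$, it remains at least $\Delta_{i,0}$. Hence $H(i')$, computed for $\mu'$, is $O(H(i)+\Delta_{i,0}^{-2})$. This gives $\Psi(\mu')=O(\Psi(\mu))$. $\square$

## Appendix B. Proof of Upper Bound

### B.1 Proof of Lemma 9

By the sub-Gaussian tail bound, the error at checkpoint $(\gamma,\pi)$ is at least $\gamma/2$ with probability at most $\alpha\pi$. The weights $\pi$ sum to at most 1, which proves the first claim.

An accurate call can only report the true side. It stops no later than any checkpoint with $\gamma\le|\mu_a-z|$. The two cost bounds follow by using a dyadic checkpoint in $[\gamma/2,\gamma]$ and the hinted checkpoint, respectively. $\square$

### B.2 Proof of Lemma 10

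We use the maximal inequality for averages, which is Doob's inequality for a reverse martingale. For i.i.d. nonnegative $W_1,W_2,\dots$ and $x>0$,
$$\Pr\Big(\sup_N\frac1N\sum_{b\le N}W_b\ge x\Big)\le\frac{\mathbb EW_1}x.\tag{8}$$

*Correctness.* A copy can be wrong only if its verification or a call of its negative thread is inaccurate. This has probability at most $\delta'$.

Let $W_b$ indicate that the first copy of block $b$, if run to completion, returns a wrong answer. Given all the copies, step 3 returns a wrong answer with probability at most $2\sup_NN^{-1}\sum_{b\le N}W_b$. By (8), the expectation of this quantity is at most
$$2\int_0^1\min\{1,\delta'/x\}\,dx\le4\sqrt{\delta'}.$$
The total error is at most $\delta'+4\sqrt{\delta'}\le\delta$. This proves (a).

*Step 3 is rarely used.* Let $\tau_0\le\infty$ be the running time of the main copy. Now let $W_b$ indicate that every copy in block $b$ has running time less than $\tau_0$. If step 3 returns an answer, then $\sup_NN^{-1}\sum_{b\le N}W_b\ge1/2$.

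Given $\tau_0$, the $W_b$ are i.i.d. By exchangeability of $n+1$ running times, $\mathbb EW_1\le1/(n+1)$. So by (8), step 3 returns an answer with probability at most $2/(n+1)\le\rho/4$.

*A good event for one copy.* In both (b) and (c), there is an event $G'$ with the following properties:

- $\Pr(G'^c)\le\rho/100$;
- on $G'$, the copy returns an answer determined by its seed and the instance;
- $\mathbb E[\tau_0\mathbf 1_{G'}]\le2M$.

For (c), intersect $G$ with the event that all calls of the negative thread are accurate. For (b), require those calls and the verification, if it occurs, to be accurate. The answer is then $\mathsf{None}$, and by Lemma 9 we may take
$$M=O\Big(\sum_a\Delta_{a,0}^{-2}\log\frac K{\delta\Delta_{a,0}}\Big)=O\big(H^{\rm neg}\log(H^{\rm neg}/\delta)\big).$$

*Agreement.* Each run returns the answer determined by $\xi$, except with probability at most $\rho/4+\rho/100$. So two runs agree with probability at least $1-\rho$.

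*Cost.* Put $t_0=\lceil32nM\rceil$. Since $n\le9/\rho$, all copies in a block have their good event with probability at least $0.91$. By Markov's inequality, a block therefore finishes within $t_0$ pulls with probability at least $0.91-1/16\ge3/4$.

Let $\tau_*$ be the first round in which the condition of step 3 would hold. It depends only on the blocks. By round $t_0N^2$, each of the first $N$ blocks has been offered $t_0$ pulls. Hoeffding's inequality gives $\Pr(\tau_*>t_0N^2)\le e^{-N/8}$, and so $\mathbb E\tau_*=O(t_0)=O(M/\rho)$.

The first $t$ rounds use at most $(1+\pi^2/6)t\le3t$ pulls. Since the main copy is independent of the blocks,
$$\mathbb E\tau\le3\,\mathbb E\min\{\tau_0,\tau_*\}\le3\,\mathbb E[\tau_0\mathbf 1_{G'}]+3\Pr(G'^c)\,\mathbb E\tau_*=O(M).\qquad\square$$

### B.3 Proof of Theorem 3

Run Algorithm 1 with Algorithm 3 as the search routine. By Lemma 10, it suffices to verify the hypothesis of part (c).

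Fix $j\le m$ and write $\theta_a=\mu_a-\mu_0$. Let $s_0$ be the least $s$ with
$$2^s\ge256R(j)\qquad\text{and}\qquad s^42^s\ge4\log(1/\delta)/\Delta_{j,0}^2.$$
By minimality,
$$s_0^42^{s_0}=O\Big(\frac{\log(1/\delta)}{\Delta_{j,0}^2}+R(j)\log^4R(j)\Big).\tag{9}$$

*Step 1: the length of the ideal run.* Let $\varepsilon$ be the dyadic scale in $(\Delta_{j,0}/2,\Delta_{j,0}]$. It is active at every stage $s\ge s_0$. With $F=F_{s,\varepsilon}$, its ideal trial fails with probability
$$\frac{\sum_aF(\min\{\theta_a,\varepsilon/2\})}{\sum_aF(\theta_a)}.$$
The denominator is at least $j$. In the numerator, each $a\le j$ contributes at most $16\cdot2^{-s}\Delta_{j,0}^{-2}$. For $a>j$, the cases $\theta_a\ge0$ and $\theta_a<0$ both give
$$\varepsilon-\min\{\theta_a,\varepsilon/2\}\ge\tfrac14\max\{\Delta_{a,j},\Delta_{a,0}\}.$$
The failure probability is therefore at most $16\cdot2^{-s}R(j)\le1/16$. Writing $\bar s=\max\{s,s_0\}$, we obtain
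$$\Pr(\text{the ideal run reaches stage }s)\le16^{-(\bar s-s_0)}.\tag{10}$$

*Step 2: one stage.* A stage $s$ has at most $s$ active scales, and their reciprocals sum to at most $2\sqrt{\rho2^s}$. Put
$$\eta_s=\kappa\sqrt\rho\;2^{-\bar s/2}/\bar s.$$
Every active scale satisfies $\eta_s\le\varepsilon/(2s)$. For a call, let $\gamma=\min\{1,|Z-\theta_a|\}$, and say that the call is a *near tie* if $\gamma<\eta_s$.

The number of calls in an ideal trial is geometric with mean $K/\sum_aF(\theta_a)$. Wald's identity thus has the following consequence. If $\phi\ge0$ and $\mathbb E_Z\phi(a,Z)\le cF(\theta_a)$ for every $a$, then the sum of $\phi$ over the trial has expectation at most $c$.

Apply this to the three bounds of Lemma 12, and sum over the active scales. Given that the ideal run reaches stage $s$:

- the expected number of calls in the stage is at most $4s2^s$;
- the expected number of near ties is at most $120s\eta_s\sqrt{\rho2^s}\le120\kappa\rho\,2^{(s-\bar s)/2}$;
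- the expected sum of $\gamma^{-2}$ over the other calls is at most $16s^32^s+120s\sqrt{\rho2^s}/\eta_s=O(\bar s^32^{(s+\bar s)/2})$.

*Step 3: the good event.* Let $G$ be the event that the ideal run has no near tie, and that its calls and the verification are all accurate. The ideal run is independent of the reward streams, so by (10),
$$\Pr(G^c)\le120\kappa\rho\sum_s16^{-(\bar s-s_0)}2^{(s-\bar s)/2}+\sum_s4s2^s\cdot\kappa\rho4^{-s}+\delta'\le488\kappa\rho+\delta'\le\frac\rho{1000}.$$
On $G$, the positive thread follows the ideal run and returns its arm.

A stage with an active scale has $2^s\ge1/\rho$. So by Lemma 9, on $G$ each call in stage $s$ costs $O(\bar s\gamma^{-2})$. An arm proposed at stage $s$ and scale $\varepsilon$ has $\theta_a\ge\varepsilon/2$. Since the scale is active, its verification costs $O(\varepsilon^{-2}(\log(1/\delta)+s))=O(s^42^s)$. Therefore
$$\mathbb E[\tau^+\mathbf 1_G]=O\Big(\sum_s16^{-(\bar s-s_0)}\,\bar s^4\,2^{(s+\bar s)/2}\Big)=O(s_0^42^{s_0}).$$

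Lemma 10 and (9) now give correctness, replicability and the stated bounds. The Strong $\delta$-PAC property follows from $H(1)\le4K/\Delta_{1,0}^2$ and $H^{\rm neg}\le K/\Delta_{1,0}^2$. $\square$

### B.4 Proof of Theorem 2

Let $j$ attain $\Phi(\log\frac K\delta,\log\frac K\rho)$. This value is finite, because $H_\rho(m)<\infty$. Run Algorithm 1 with Algorithm 2 as the search routine. We use the notation of Algorithm 2 and set $w=y-x>0$.

*Guarantees on every instance.* Lemma 10(a) and (b) apply, so consider an arbitrary positive instance. Except with probability $6\kappa\rho$, every mean is at distance at least $\kappa\rho w/K$ from $r$. Except with probability $\kappa\rho$, all comparisons with $r$ are accurate.

Intersect these events with the event $G$ of Section B.3 if the ideal run enters Algorithm 3, and with the accuracy of the verification otherwise. The total failure probability is below $\rho/200$. On the intersection, the positive thread returns the ideal arm.

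On this event, the cost of the scan and of verifying an arm above $r\ge\mu_0+w/3$ is bounded in terms of $K,w,\delta,\rho$ alone. The cost of Algorithm 3 was bounded in Section B.3. By Lemma 10(c), the algorithm is $\rho$-replicable and Strong $\delta$-PAC.

*Two estimates for $\mu$.* The $\lfloor\rho j\rfloor+1$ arms $i,\dots,j$ have gaps at most $\Delta_{i,0}$. So
$$\rho j\,\Delta_{i,0}^{-2}\le jV(j).\tag{11}$$
Fewer than $\rho j$ indices lie strictly between $j$ and $j^+$. We claim that
$$\sum_ag_a^{-2}\le jH_\rho(j)+5jV(j),\qquad\sum_{a:\ \mu_a\ge x+w/3}\Delta_{a,0}^{-2}\le10jV(j).\tag{12}$$

For the first inequality, suppose that $x=\mu_{j^+}$. Then $[x,y]\supseteq[\mu_{j^+},\mu_j]$, so $g_a\ge\max\{\Delta_{a,j},\Delta_{a,j^+}\}$ for every $a$. Otherwise $x=\mu_0$, and there are three cases:

- if $a\le j$, then $g_a\ge\Delta_{a,0}$;
- if $j<a<j^+$, then $g_a\ge w/2=\Delta_{i,0}/2$, and (11) applies;
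- if $a\ge j^+$, then $g_a\ge\Delta_{a,j}=\max\{\Delta_{a,j},\Delta_{a,j^+}\}$.

For the second inequality, an arm $a>j$ with $\mu_a\ge x+w/3$ has $a<j^+$ and $\Delta_{a,0}\ge\Delta_{i,0}/3$. By (11), such arms contribute at most $9jV(j)$.

*Cost on permutations of $\mu$.* All arms of $[i]$ lie above $r$. The ideal scan therefore proposes an arm, and it tests arm $a$ only if $a$ precedes all of $[i]\setminus\{a\}$. This last event is independent of $r$ and has probability at most $1/i\le2/j$.

An arm with mean outside $(x,y)$ satisfies $|\mu_a-r|\ge g_a/3$. At most $2\rho j$ arms have means inside $(x,y)$. Each of them has $g_a\le w$ and $\Pr(|\mu_a-r|<\kappa w)\le6\kappa$. So, except with probability $24\kappa\rho$, every tested arm satisfies $|\mu_a-r|\ge\kappa g_a$.

Let $G$ be this event, intersected with the accuracy of the scan and of the verification. Then $\Pr(G^c)\le\rho/200$. The hinted bound of Lemma 9 gives
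$$\mathbb E[\tau^+\mathbf 1_G]=O\Big(\frac{\log(K/\rho)}j\sum_ag_a^{-2}+\frac{\log(K/\delta)}j\sum_{a:\ \mu_a\ge x+w/3}\Delta_{a,0}^{-2}\Big).$$
By (12) and $\delta\le\rho$, this is $O(V(j)\log\frac K\delta+H_\rho(j)\log\frac K\rho)$. Lemma 10(c) completes the proof. $\square$

## Appendix C. Technical Lemmas

Let $\mathrm{kl}(p,q)$ be the divergence between Bernoulli laws with means $p$ and $q$.

**Lemma 11 (Kaufmann et al., 2016, Lemma 1).** Let $P$ and $P'$ be the laws of an algorithm on two unit-variance Gaussian instances whose means at label $k$ differ by $d_k$. For every event $E$ determined by the run up to a stopping time,
$$\frac12\sum_kd_k^2\;\mathbb E_P[\text{pulls of label }k]\ \ge\ \mathrm{kl}(P(E),P'(E)).$$

If the algorithm may fail to stop, the inequality still holds for events determined by the output. To see this, apply it at time $\min\{\tau,t\}$ and let $t\to\infty$. By joint convexity of $\mathrm{kl}$, the inequality may also be averaged over $\omega$. We combine it with the elementary bounds
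$$\mathrm{kl}(p,q)\ge p\log\frac p{eq},\qquad\mathrm{kl}(p,q)\ge p\log\frac1q-\log2.$$

**Lemma 12.** Let $\varepsilon$ be active at stage $s$, and let $Z\sim F=F_{s,\varepsilon}$. Let $\theta\in[-1,1]$, $\gamma=\min\{1,|Z-\theta|\}$ and $0<\eta\le\varepsilon/(2s)$. Then
$$1\le4\cdot2^sF(\theta),\qquad\Pr(\gamma<\eta)\le\frac{60s\eta}\varepsilon F(\theta),\qquad\mathbb E[\gamma^{-2}\mathbf 1\{\gamma\ge\eta\}]\le\Big(16s^22^s+\frac{60s}{\varepsilon\eta}\Big)F(\theta).$$

*Proof.* Put $h=\max\{\varepsilon,|\theta|\}\le1$. If $\theta\le\varepsilon/2$, then $\varepsilon-\theta\le2h$. Otherwise $F(\theta)\ge4\cdot2^{-s}\varepsilon^{-2}$. In both cases
$$h^{-2}\le4\cdot2^sF(\theta),\tag{13}$$
which gives the first claim.

Since a scale is active, $s\ge2$. The derivative of $\log F$ equals $2/(\varepsilon-z)$ for $z<\varepsilon/2$. It is at most $2s/\varepsilon$ on $(\varepsilon/2,\varepsilon)$, and it vanishes beyond $\varepsilon$. On the interval $|z-\theta|\le h/(2s)$, it is therefore at most $4s/h$:

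- if $|\theta|\le2\varepsilon$, it is at most $2s/\varepsilon\le4s/h$;
- if $\theta>2\varepsilon$, then $z>\varepsilon$ and it is zero;
- if $\theta<-2\varepsilon$, then $z\le-h/2$ and it is at most $4/h$.

So on this interval $F(z)\le e^2F(\theta)$, and the density of $Z$ is at most $4e^2sF(\theta)/h\le30sF(\theta)/\varepsilon$. This proves the second claim.

For the third claim, the values of $Z$ outside the interval contribute at most $4s^2/h^2\le16s^22^sF(\theta)$, by (13). The values inside it contribute at most
$$2\cdot\frac{30sF(\theta)}\varepsilon\int_\eta^\infty\frac{du}{u^2}=\frac{60sF(\theta)}{\varepsilon\eta}.\qquad\square$$
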